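\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\etal}{{\it et al.\ }}

\begin{document}

\title{{\bf Bandwidth Selection in Density Deconvolution\\
with Small Berkson Errors: a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rimal and Pensky (2018) tabulated the optimal bandwidth and the risk of a deconvolution
estimator in the presence of small Berkson errors, balancing bias and variance separately in
eight cases. We replace these optimizations by one monotonicity argument. The Berkson error
enters the risk as a decreasing weight on the frequencies. Consequently, the bandwidth of
ordinary deconvolution still minimizes the bias--variance bound up to a constant, and the
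minimum has the order of the variance at that bandwidth. The table then reduces to the
evaluation of one integral. Our bounds are two-sided. They show that three of the sixteen risk
entries of the original table are incorrect and that a fourth is only an upper bound. We prove
the theorem in all eight cases, with these entries corrected.

\medskip\noindent
{\bf Keywords:} density deconvolution, Berkson errors, bandwidth

\noindent
{\bf AMS classification:} 62G07, 62G20
\end{abstract}

\section{Introduction}
\label{sec:intro}

Measurement error can separate the data from the quantity of interest in two ways. A variable
$X$ may be recorded with a classical error $\xi$, and the quantity of interest may itself differ
from $X$ by an error $\eta$ of the type introduced by Berkson (1950). Both occur, for instance,
when personal exposure to a pollutant is inferred from noisy readings of its ambient level (see
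Carroll \etal (2006)). Formally, $X$, $\xi$ and $\eta$ are independent, the data
$Y_1,\dots,Y_n$ are independent copies of $Y=X+\xi$, and the target is the density $f_W$ of
$W=X+\eta$. The density $f_X$ is unknown, while $f_\xi$ and
$f_\eta(x)=\sigma^{-1}g(x/\sigma)$ are known.

Without $\eta$, this is ordinary deconvolution (see Fan (1991) and Meister (2009)). For fixed
$\sigma$, the integrated risk was studied by Delaigle (2007) and the pointwise risk by Pensky
(2017). Long \etal (2016) took $\xi=0$ and compared three bandwidths: one tuned for $f_W$, one
tuned for $f_X$, and zero. Rimal and Pensky (2018), abbreviated below as RP, allowed both errors
and let $\sigma=\sigma_n\to0$. Their Theorem~1 lists the optimal bandwidth and the risk for eight
combinations of smoothness of $f_\xi$ and $g$, each split by a threshold on $\sigma$. Their proof,
the only one known to us, approximates the variance at every bandwidth in each case, in four of
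them by the saddle point method. It then solves a balance equation on each side of the threshold.

The purpose of this paper is to show that the minimization can be done once, before the cases are
distinguished. In the Fourier domain, the Berkson error multiplies the loss by a decreasing weight.
The variance of the estimator comes from the frequencies below the cut-off, and its bias from the
frequencies above it. Start from the cut-off that balances the two without the weight. With the
weight, the variance dominates there, so raising the cut-off cannot improve the order of the risk.
Lowering the cut-off saves some variance, but no more than a constant multiple of the bias bound at
the new cut-off. Each of these two statements takes one line to prove (Lemma~\ref{lem:compare}).
What remains is to evaluate the variance at one point.

The model, the estimator, the bias--variance bound and the formulas for the bandwidths are those
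of RP. The Fourier expression for the risk is classical (Watson and Leadbetter (1963)). Using the
bandwidth tuned for $f_X$ is the second proposal of Long \etal (2016). The general idea that one
tuning can serve several weaker losses is familiar from the plug-in property of Bickel and Ritov
(2003) and from estimation in Hilbert scales (Mair and Ruymgaart (1996)). Our proofs use no result
of these papers.

The table of RP cannot be proved exactly as printed. Its entries above the threshold in Cases V, VI
and VIII are false, and the one in Case II is only an upper bound. We prove the other twelve risk
entries as they stand and the corrected versions of these four, under the assumptions of RP. We also
bound the risk itself from below, whereas RP optimize an upper bound for it. All comparisons refer to
the arXiv text of October 2018; the later journal version was not consulted.

Throughout, $f^*(s)=\int e^{isx}f(x)\,dx$, and $n$ is sufficiently large. We write $A\lesssim A'$ if
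$A\le CA'$ for a constant $C$ that depends only on the constants in (A1)--(A3) below, and
$A\asymp A'$ if $A\lesssim A'\lesssim A$. In particular, all bounds are uniform in $n$, $\sigma$ and
the bandwidth.

Section~\ref{sec:construction} recalls the estimator and the assumptions, and
Section~\ref{sec:error} states the results. Section~\ref{sec:discussion} compares them with the
table of RP and gives counterexamples to its incorrect entries. Section~\ref{sec:proofs} contains
the proofs.

\section{Construction of the deconvolution estimator}
\label{sec:construction}

By independence, $f_W^*(s)=g^*(\sigma s)f_Y^*(s)/f_\xi^*(s)$. Replacing $f_Y^*$ by
$\hat f_Y^*(s)=n^{-1}\sum_{j=1}^n e^{isY_j}$ and discarding the frequencies beyond $T=1/h$ gives the
sinc kernel estimator with bandwidth $h$,
\[
\hat f_{W,h}(x)=\frac1{2\pi}\int_{-T}^{T}e^{-isx}\,
\frac{g^*(\sigma s)\,\hat f_Y^*(s)}{f_\xi^*(s)}\,ds .
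\]
The choice $h=0$, that is $T=\infty$, is available when $g^*(\sigma s)/f_\xi^*(s)$ is square
integrable. Otherwise we assign infinite risk to it.

For $s\ge0$, put
\[
v(s)=(1+s^2)^{a}\exp(2ds^b),\qquad
w(s)=(1+\sigma^2s^2)^{-\alpha}\exp\{-2\gamma(\sigma s)^\beta\},
\]
where all six parameters are nonnegative. In this notation, the assumptions of RP read as follows.

\medskip\noindent
{\bf (A1)} $|f_\xi^*(s)|^{-2}\asymp v(|s|)$. Here $b=0$ if and only if $d=0$, and in that case $a>0$.

\medskip\noindent
{\bf (A2)} $|g^*(\sigma s)|^{2}\asymp w(|s|)$. Here $\beta=0$ if and only if $\gamma=0$, and in that
case $\alpha>0$.

\medskip\noindent
{\bf (A3)} $f_X$ lies in the set $\mathcal S(k,B)$ of densities $f$ with
$\int|f^*(s)|^2(1+s^2)^k\,ds\le B^2$, where $k,B>0$.

\medskip\noindent
The Berkson errors are small in the sense that
\begin{equation}\label{eq:small}
0<\sigma\le1,\qquad\text{and}\qquad \sigma<0.5\,(d/\gamma)^{1/b}\quad\text{if } d,\gamma>0 .
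\end{equation}
Every sequence $\sigma_n\to0$ eventually satisfies \eqref{eq:small}. Note that $v$ is increasing,
that $w\le1$ is decreasing, and that $w\asymp1$ on $[0,2/\sigma]$.

\section{Estimation error}
\label{sec:error}

The risk of the estimator is its largest mean integrated squared error,
\[
\Delta(n,\sigma,h)=\sup_{f_X\in\mathcal S(k,B)}E\int|\hat f_{W,h}(x)-f_W(x)|^2\,dx .
\]
As in the proof of RP, optimality is understood up to a constant factor: $h$ is {\it optimal} if
$\Delta(n,\sigma,h)\asymp\inf_{h'\ge0}\Delta(n,\sigma,h')$. Define
\[
V(T)=\frac1n\int_0^Tw(s)v(s)\,ds,\qquad
U(T)=\frac1n\int_0^Tv(s)\,ds,\qquad
D(T)=T^{-2k}w(T)+V(T).
\]
Here $V$ is the order of the variance, $U$ is its counterpart without Berkson errors, and $D$ is the
bias--variance bound that RP approximate and minimize. The exact order of the squared bias is
\[
J(T)=\int_T^{T'}w(s)\,ds,\qquad T'=T+T^{-2k},
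\]
with $J(\infty)=0$. Since $w$ decreases, so does $J$, and
\begin{equation}\label{eq:J}
T^{-2k}w(T')\le J(T)\le T^{-2k}w(T).
\end{equation}
Conditions (A1)--(A3) and \eqref{eq:small} are assumed in all statements below.

\begin{lemma}\label{lem:risk}
If $1\le T=1/h\le\infty$, then the largest integrated squared bias of $\hat f_{W,h}$ over
$\mathcal S(k,B)$ is of order $J(T)$, and
\[
\Delta(n,\sigma,h)\asymp J(T)+V(T)\le D(T).
\]
If $h>1$, then $\Delta(n,\sigma,h)\gtrsim1$.
\end{lemma}

The next lemma replaces the case-by-case optimization.

\begin{lemma}\label{lem:compare}
Let $m\ge1$.
\begin{itemize}
\item[\rm(a)] If $U(m)\gtrsim m^{-2k}$, then $D(m)\asymp V(m)$.
\item[\rm(b)] If $U(m)\lesssim m^{-2k}$, then $V(m)\lesssim D(T)$ for all $0<T\le\infty$.
\item[\rm(c)] If $U(m)\lesssim m^{-2k}$ and one of the conditions $v(m)\lesssim n$, $\beta\le2k+1$,
$\sigma m\le1$ holds, then $V(m)\lesssim\Delta(n,\sigma,h)$ for all $h\ge0$.
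\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:integral}
{\rm(a)} If $b=0$ and $1/\sigma\le T\le\infty$, then
\[
nV(T)\asymp\sigma^{-(2a+1)}\Big(1+\int_1^{\sigma T}u^{2a-2\alpha}\exp(-2\gamma u^\beta)\,du\Big).
\]
{\rm(b)} Let $1\le T<\infty$. Then $nU(T)\asymp T^{1-b}v(T)$. If $b>0$ and $\beta\le b$, then also
$nV(T)\asymp T^{1-b}w(T)v(T)$.
\end{lemma}

Let $\mu$ be the bandwidth of ordinary deconvolution:
\begin{equation}\label{eq:mu}
\mu=n^{-\frac1{2k+2a+1}}\ \text{ if } b=0,\qquad
\mu=\Big[\frac1{2d}\Big(\ln n+\frac{b-2a-2k-1}{b}\,\ln\ln n\Big)\Big]^{-\frac1b}\ \text{ if } b>0 .
\end{equation}
For $b>0$, this is the $\mu_1$ of RP, and $\mu\asymp(\ln n)^{-1/b}$. For $b=\beta>0$, RP also use
$\mu_2=(1-\gamma\sigma^b/d)^{1/b}\mu$. For $\beta>b>0$, we set
\begin{equation}\label{eq:star}
s_*=\Big(\frac{db}{\gamma\beta\sigma^\beta}\Big)^{\frac1{\beta-b}},\qquad
\sigma_*=\Big(\frac{db}{\gamma\beta}\Big)^{\frac1\beta}\mu^{1-\frac b\beta}.
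\end{equation}

\begin{theorem}\label{th:main}
Let $h$ be any bandwidth listed in the applicable row of Table~\ref{tab:main}. Then
\begin{equation}\label{eq:main}
\Delta(n,\sigma,h)\asymp D(1/h)\asymp\inf_{0<T\le\infty}D(T)\asymp V(1/\mu),
\end{equation}
and this common order is the one shown in the table. It is also the order of
$\inf_{h'\ge0}\Delta(n,\sigma,h')$, so that $h$ is optimal, whenever
\begin{equation}\label{eq:cond}
\sigma\le\mu\qquad\text{or}\qquad\min(b,\beta)\le2k+1 .
\end{equation}
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Case & order of the risk & condition & $h$\\
\hline
I)--VIII) & $\mu^{2k}$ & $\sigma\le\mu$ & $\mu$ (in VI also $\mu_2$)\\
\hline\hline
I) $b=\beta=0$, $\alpha>a+\frac12$ & $n^{-1}\sigma^{-(2a+1)}$ & $\sigma\ge\mu$ & $0$ or $\mu$\\
\hline
II) $b=\beta=0$, $\alpha=a+\frac12$ & $n^{-1}\sigma^{-(2a+1)}\{1+\ln(\sigma/\mu)\}$
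 & $\sigma\ge\mu$ & $\mu$\\
\hline
III) $b=\beta=0$, $\alpha<a+\frac12$ & $\sigma^{-2\alpha}\mu^{2\alpha+2k}$ & $\sigma\ge\mu$ & $\mu$\\
\hline
IV) $b=0$, $\beta>0$ & $n^{-1}\sigma^{-(2a+1)}$ & $\sigma\ge\mu$ & $0$ or $\mu$\\
\hline
V) $\beta>b>0$ & $Q\big/\{1-(\sigma/\sigma_*)^\beta+\mu^{b/2}\}$ & $\mu\le\sigma<\sigma_*$ & $\mu$\\
 & $n^{-1}\sigma^{-2\alpha}s_*^{2a-2\alpha+1-b/2}\,e^{2d(1-b/\beta)s_*^b}$
 & $\sigma\ge\sigma_*$ & $0$ or $\mu$\\
\hline
VI) $b=\beta>0$ & $Q$ & $\sigma\ge\mu$ & $\mu$\\
\hline
VII) $b>0$, $\beta=0$ & $\sigma^{-2\alpha}\mu^{2\alpha+2k}$ & $\sigma\ge\mu$ & $\mu$\\
\hline
VIII) $b>\beta>0$ & $Q$ & $\sigma\ge\mu$ & $\mu$\\
\hline
\end{tabular}
\caption{Risks and bandwidths, with the cases numbered as in RP. Here
$Q=\sigma^{-2\alpha}\mu^{2\alpha+2k}\exp\{-2\gamma(\sigma/\mu)^\beta\}$, and $\mu$, $s_*$, $\sigma_*$
are defined in \eqref{eq:mu} and \eqref{eq:star}.}
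\label{tab:main}
\end{table}

Relation \eqref{eq:main} solves, without any restriction, the minimization carried out by RP.
Condition \eqref{eq:cond} concerns only the passage from the bound $D$ to the risk itself. It can fail
only for $\sigma>\mu$ in Cases V, VI and VIII, where the original entries are incorrect. There, $D$ may
overestimate the bias, because it ignores the constraint $|f_X^*|\le1$. The following statement covers
every situation in which \eqref{eq:cond} fails.

\begin{proposition}\label{prop:corner}
Let $b>2k+1$ and $\beta>0$, and define $M$ by $v(M)=n$. Then $h=1/M$ is optimal, and
\[
\inf_{h\ge0}\Delta(n,\sigma,h)\asymp V(M)+w(M)\min\big(M^{-2k},\,\sigma^{-\beta}M^{1-\beta}\big).
\]
The order of $V(M)$ is given by Lemma~\ref{lem:integral}{\rm(b)} if $\beta\le b$, and by
Lemma~\ref{lem:peak} below if $\beta>b$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

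The bandwidth $\mu$ appears in every row of Table~\ref{tab:main}, although it depends on neither
$\sigma$ nor $g$. Under \eqref{eq:cond}, the kernel can be dropped exactly when
$V(\infty)\asymp V(1/\mu)$, which explains the threshold found by RP. In Cases I and IV with
$\sigma<\mu$, Lemma~\ref{lem:integral}(a) shows that dropping it costs a factor of order
$(\mu/\sigma)^{2a+1}$. Long \etal (2016) found that the bandwidth tuned for $f_X$ oversmooths. This
does not conflict with Theorem~\ref{th:main}: their kernels are densities and have bias at low
frequencies, while the sinc kernel has none.

The entries $h=0$, here and in RP, can only mean optimality in order. Indeed, by \eqref{eq:mise} below,
discarding the frequencies at which $|f_\xi^*|^{-2}>n+1$ lowers the error by a margin independent of
$f_X$. Hence zero is never an exact minimizer.

After substitution of \eqref{eq:mu}, our table agrees with Table~2 of RP on all eight risks for
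$\sigma\le\mu$, and on Cases I, III, IV and VII for $\sigma\ge\mu$. The differences are listed below.
All the examples satisfy \eqref{eq:cond}, so they apply to the risk as well as to the bound $D$.

\medskip\noindent
{\bf Case II.} RP have $\ln n$ in place of $1+\ln(\sigma/\mu)$. This is a valid upper bound. It is sharp
if $\sigma\ge n^{\varepsilon}\mu$ for a fixed $\varepsilon>0$, but not at $\sigma=2\mu$. Their bandwidth
above the threshold simplifies to $\mu$. Below the threshold, it has $\alpha$ misprinted for $a$.

\medskip\noindent
{\bf Case V.} RP choose $h=0$ as soon as $\sigma>\mu$. Let $f_\xi$ be Cauchy, $g$ Gaussian and
$\sigma=2\mu\asymp1/\ln n$. Their risk is then $n^{-1}\sigma^{-1}\exp(\kappa\sigma^{-2})$ with
$\kappa>0$, which tends to infinity. The minimal risk is of order $(\ln n)^{-2k}$. In
Table~\ref{tab:main}, the choice $h=0$ starts at the larger value $\sigma_*$. In that range, their
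constant $\kappa$ must be multiplied by $2b/\beta$, and a factor $s_*^{2a-2\alpha}$ must be inserted.

\medskip\noindent
{\bf Case VI.} In the exponent of $Q$, RP have $\ln n$ in place of $\mu^{-b}\sim(\ln n)/(2d)$. Let
$f_\xi$ and $g$ be standard Cauchy and $\sigma=(\ln n)^{-1/2}$. Their entry is
$(\ln n)^{-2k}e^{-2\sqrt{\ln n}}$, but the minimal risk has the larger order
$(\ln n)^{-2k}e^{-\sqrt{\ln n}}$.

\medskip\noindent
{\bf Case VIII.} RP have $\sigma^{-2\alpha}(\ln n)^{(1+2a-2\alpha)/b-1}$ in place of $Q$. Let $f_\xi$ be
Gaussian, $g$ Cauchy and $\sigma=2\mu$. Their entry is $(\ln n)^{-1/2}$ for every $k$, but the minimal
risk is of order $(\ln n)^{-k}$.

\medskip
Like RP, we have compared bandwidths within the family $\hat f_{W,h}$. Lower bounds over all estimators
are not considered here.

\section{Proofs}
\label{sec:proofs}

Section~\ref{sec:mainproofs} proves all of Theorem~\ref{th:main} apart from one integral, which is
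needed only for the corrected rows of Case V. That integral and Proposition~\ref{prop:corner} are
treated in Section~\ref{sec:suppl}.

\subsection{Proofs of the main statements}
\label{sec:mainproofs}

\noindent{\bf Proof of Lemma~\ref{lem:risk}.}
The variable $\hat f_Y^*(s)$ has mean $f_Y^*(s)$ and variance $(1-|f_Y^*(s)|^2)/n$. Hence Plancherel's
identity splits the error into the squared bias and the variance:
\begin{equation}\label{eq:mise}
E\|\hat f_{W,h}-f_W\|^2=\frac1\pi\int_T^\infty|g^*(\sigma s)|^2|f_X^*(s)|^2\,ds
+\frac1{\pi n}\int_0^T\frac{|g^*(\sigma s)|^2}{|f_\xi^*(s)|^2}\,\big(1-|f_Y^*(s)|^2\big)\,ds .
\end{equation}
The variance is $\lesssim V(T)$. Let $1\le T<\infty$. Using $|f_X^*|\le1$ on $[T,T']$ and (A3) beyond
$T'$, we see that the squared bias is $\lesssim J(T)+T^{-2k}w(T')\le2J(T)$.

One modulated Fej\'er density attains both bounds. Put $\varepsilon=\min(1/2,\,4^{-k}B^2/6)$,
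$\delta=\varepsilon T^{-2k}$ and $\Lambda(s)=(1-|s|/\delta)_+$, and take
\[
f_X(x)=\frac{1-\cos\delta x}{\pi\delta x^2}\,(1+\cos Tx),\qquad
f_X^*(s)=\Lambda(s)+\tfrac12\Lambda(s-T)+\tfrac12\Lambda(s+T).
\]
The three triangles do not overlap, since $\delta\le1/2\le T/2$. Thus $f_X^*(0)=1$, and $f_X$ is a
density. Its Sobolev integral is at most $6\delta(4T^2)^k\le B^2$. On $[T,T+\delta/2]$ we have
$f_X^*\ge1/4$, so the squared bias is $\gtrsim\int_T^{T+\delta/2}w\ge\varepsilon J(T)/2$. For $s\ge1/2$
we have $|f_Y^*(s)|\le f_X^*(s)\le1/2$, so the variance is $\gtrsim n^{-1}\int_{1/2}^Twv$. This is of
order $V(T)$, because $wv\asymp1$ on $[0,1]$.

For $T=\infty$ and for $T<1$, use the density constructed for $T=1$. In the first case, the bias
vanishes and the variance is of order $V(\infty)$. In the second, the squared bias is
$\gtrsim J(1)\asymp1$. \qed

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:compare}.}
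(a) Since $w$ decreases,
\[
V(m)\ge w(m)\,U(m)\gtrsim m^{-2k}w(m).
\]
(b) For $T\ge m$ we have $V(m)\le V(T)$. For $T<m$, again since $w$ decreases,
\[
V(m)-V(T)=\frac1n\int_T^mw(s)v(s)\,ds\le w(T)\,U(m)\lesssim T^{-2k}w(T).
\]
(c) By Lemma~\ref{lem:risk} and $V(m)\le U(m)\lesssim1$, it suffices to show that
$V(m)-V(T)\lesssim J(T)$ for $1\le T<m$. If $v(m)\lesssim n$, split the last integral at $T'$. The part
with $s\le T'$ is $\lesssim J(T)$, and the rest is at most $w(T')U(m)\lesssim J(T)$ by \eqref{eq:J}.

If $\beta\le2k+1$ or $\sigma m\le1$, use $T'\le2T$ and
$|(\ln w)'(s)|\le\{2\alpha+2\gamma\beta(\sigma s)^\beta\}/s$ to get
\[
\ln\{w(T)/w(T')\}\lesssim T^{-2k-1}\{1+(\sigma T)^\beta\}\lesssim1 .
\]
Then $T^{-2k}w(T)\lesssim J(T)$ by \eqref{eq:J}, and the display in (b) applies. \qed

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:integral}.}
(a) On $[0,1/\sigma]$ we have $w\asymp1$, and the integral of $v$ is of order $\sigma^{-(2a+1)}$. On
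$[1/\sigma,T]$, substitute $u=\sigma s$ and use
$w(s)v(s)\asymp\sigma^{-2a}u^{2a-2\alpha}\exp(-2\gamma u^\beta)$.

(b) Let $b>0$, $\beta\le b$ and $F(s)=s^{1-b}w(s)v(s)$. Uniformly in $\sigma$,
\[
F'(s)=w(s)v(s)\,\big\{2db-2\gamma\beta\sigma^\beta s^{\beta-b}+O(s^{-b})\big\}.
\]
The subtracted term tends to zero uniformly as $s\to\infty$ if $\beta<b$. It is at most $2^{-b}\cdot2db$
if $\beta=b$, by \eqref{eq:small}. Hence $F'\asymp wv=nV'$ on $[s_0,\infty)$ for some constant
$s_0\ge1$. On $[1,s_0]$, both $F$ and $nV$ are of order one. Therefore $nV\asymp F$ on $[1,\infty)$. The
same computation with $w\equiv1$ gives the claim for $U$ when $b>0$. For $b=0$, that claim is
$\int_0^T(1+s^2)^a\,ds\asymp T^{2a+1}$. \qed

\bigskip
\noindent{\bf Proof of Theorem~\ref{th:main}.}
Put $m=1/\mu$. If $b=0$, then $m^{2a}=n\,m^{-2k-1}$. If $b>0$, then $m^b\asymp\ln n$ and
$\exp(2dm^b)=n(\ln n)^{(b-2a-2k-1)/b}$. In both cases, using Lemma~\ref{lem:integral}(b),
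\begin{equation}\label{eq:balance}
v(m)\asymp n\,m^{b-2k-1},\qquad U(m)\asymp m^{-2k}.
\end{equation}
Lemma~\ref{lem:risk} and Lemma~\ref{lem:compare}(a),(b) now give \eqref{eq:main} for $h=\mu$. Since
$b\le2k+1$ implies $v(m)\lesssim n$, Lemma~\ref{lem:compare}(c) gives optimality under \eqref{eq:cond}.
It remains to evaluate $V(m)$ and to check the bandwidths $\mu_2$ and $0$. For the latter, by
Lemma~\ref{lem:risk}, we need only verify that $V(\infty)\asymp V(m)$.

\medskip\noindent
{\bf All cases, $\sigma\le\mu$.} Here $w\asymp1$ on $[0,m]$, so $V(m)\asymp U(m)\asymp\mu^{2k}$. In Case
VI, the number $m_2=1/\mu_2$ satisfies $(d-\gamma\sigma^b)m_2^b=dm^b$. Hence $m_2\asymp m$ and
$w(m_2)v(m_2)\asymp v(m)$, and Lemma~\ref{lem:integral}(b) gives $V(m_2)\asymp D(m_2)\asymp\mu^{2k}$.

\medskip\noindent
{\bf Cases I--IV, $\sigma\ge\mu$.} In Cases I and IV, the integral in Lemma~\ref{lem:integral}(a) is
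bounded, both for $T=m$ and for $T=\infty$. For $T=m$, the bracket equals $1+\ln(\sigma m)$ in Case II
and is of order $(\sigma m)^{2a+1-2\alpha}$ in Case III. As $m^{2a+1}/n=\mu^{2k}$, these are the entries
of the table.

\medskip\noindent
{\bf Cases VI--VIII, $\sigma\ge\mu$.} By Lemma~\ref{lem:integral}(b) and \eqref{eq:balance},
$V(m)\asymp m^{-2k}w(m)\asymp Q$. In Case VII, $\gamma=0$, so the exponential factor of $Q$ equals one.

\medskip\noindent
{\bf Case V, $\sigma\ge\mu$.} Apply Lemma~\ref{lem:peak} below, noting that
$(m/s_*)^{\beta-b}=(\sigma/\sigma_*)^\beta$. If $\sigma<\sigma_*$ and $T=m$, then $t=m$, and
\eqref{eq:balance} gives the first entry. If $\sigma\ge\sigma_*$, then $t=s_*$ and $\theta=1$ for both
$T=m$ and $T=\infty$, so that
\[
nV(m)\asymp nV(\infty)\asymp s_*^{1-b/2}\,w(s_*)v(s_*).
\]
This gives the second entry, because $s_*\ge\sigma s_*\gtrsim1$ and
$\gamma(\sigma s_*)^\beta=(db/\beta)\,s_*^b$. \qed

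\subsection{Supplementary statements and their proofs}
\label{sec:suppl}

When $\beta>b>0$, the exponential factor of $wv$ has a peak at $s_*$. The following elementary form of
Laplace's method remains valid when the endpoint $T$ is close to the peak.

\begin{lemma}\label{lem:peak}
Let $\beta>b>0$ and $1\le T\le\infty$. Put $t=\min(T,s_*)$ and $\theta=(t/s_*)^{\beta-b}$. Then
\[
nV(T)\asymp\frac{t^{1-b}\,w(t)v(t)}{1-\theta+t^{-b/2}} .
\]
\end{lemma}

\noindent{\bf Proof.}
Let $P(s)=(1+s^2)^a(1+\sigma^2s^2)^{-\alpha}$. The derivative of $\ln(wv/P)$ is
$2db\,s^{b-1}\{1-(s/s_*)^{\beta-b}\}$, so the substitution $s=tz$ gives
\[
\frac{nV(T)}{t\,w(t)v(t)}=\int_0^{T/t}\frac{P(tz)}{P(t)}\,e^{-t^bH(z)}\,dz,\qquad
H(z)=2db\int_z^1y^{b-1}\big(1-\theta y^{\beta-b}\big)\,dy .
\]
We must show that this is of order $1/\lambda$, where $\lambda=t^b(1-\theta)+t^{b/2}$. Since
$\sigma\le1$, we have $t\gtrsim1$, and so $1\lesssim\lambda\lesssim t^b$. The range of integration
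contains $[0,1]$, and it extends beyond $1$ only if $\theta=1$.

On the part of the range that lies in $[1/2,2]$, we have $P(tz)\asymp P(t)$. Also, for $y\ne1$ in this
part, $1-\theta y^{\beta-b}$ has the sign of $1-y$ and modulus of order $1-\theta+|1-y|$. Hence
$H(z)\asymp(1-\theta)x+x^2$, where $x=|1-z|$. Since
\[
\lambda x-1\le t^b\{(1-\theta)x+x^2\}\le\lambda x+(\lambda x)^2,
\]
this part of the integral is of order $1/\lambda$.

On the rest of the range, $H(z)\gtrsim1+z^\beta$. For $z<1/2$ this follows from
$H(z)\ge H(1/2)\gtrsim1$, and for $z>2$ from $H(z)=2db\int_1^z(y^{\beta-1}-y^{b-1})\,dy$. Moreover,
$P(tz)/P(t)\le(1+t^2)^\alpha(1+z^2)^a$. So, for some constant $c>0$, this part is
$\lesssim(1+t^2)^\alpha\exp(-ct^b)\lesssim t^{-b}\lesssim1/\lambda$. \qed

\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:corner}.}
By Lemma~\ref{lem:integral}(b), $U(M)\asymp M^{1-b}\le M^{-2k}$. Hence Lemma~\ref{lem:compare}(c) with
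$m=M$ gives $V(M)\lesssim\Delta(n,\sigma,h)$ for all $h$.

The same bound holds for $J(M)$. For $T=1/h\le M$, this follows from Lemma~\ref{lem:risk}, since $J$
decreases and $J(M)\le1$. For $T>M$, we have $|f_X^*|^2\le1\le v/n$ on $[M,T]$. By \eqref{eq:mise}, the
squared bias at the cut-off $M$ then exceeds the one at $T$ by at most a constant multiple of $V(T)$, so
$J(M)\lesssim J(T)+V(T)$. By Lemma~\ref{lem:risk}, the bandwidth $1/M$ is therefore optimal, with risk
of order $V(M)+J(M)$.

Finally, for $s\in[M,2M]$, the polynomial factor of $w$ changes by a bounded factor, and
$(\sigma s)^\beta-(\sigma M)^\beta\asymp\sigma^\beta M^{\beta-1}(s-M)$. Integration over
$[M,M+M^{-2k}]$ gives $J(M)\asymp w(M)\min(M^{-2k},\sigma^{-\beta}M^{1-\beta})$. \qed

\end{document}
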